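# Why Is State-Action Coverage Enough? Outcome Supervision by Cutting and Splicing Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model fitted only to the total rewards of offline trajectories evaluates any other policy accurately, provided that the data cover that policy's state-action pairs. This is the main theorem of Jia, Rakhlin and Xie (2025). The simplest proof known to us passes through a second-moment inequality of Yuan et al. (2025).

In this paper, we prove the theorem with one rearrangement of trajectories and two union bounds. The rearrangement, which we call the *Splicing Lemma*, writes a trajectory of the target policy as a signed sum of $2H-1$ random trajectories, each of which is covered by the data as a whole. The proof uses no value functions, variances, Cauchy–Schwarz inequality or Bernstein inequality. Under the same hypotheses, it improves the error from $H^{3/2}\sqrt{C\log(|\mathcal R|/\delta)/n}$ to $2HC\log(|\mathcal R|/\delta)/n$. Here $H$ is the horizon, $C$ the state-action concentrability, $\mathcal R$ the reward class, $n$ the sample size and $\delta$ the failure probability.

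## 1 Introduction

Reward models for multi-step tasks are trained from one of two kinds of feedback (Uesato et al., 2022; Lightman et al., 2023):

- *Outcome supervision:* one number is attached to each complete trajectory.
- *Process supervision:* one number is attached to each step.

Outcome labels are cheaper, but they appear to demand much more of the data. A new policy may use only well-observed steps, yet combine them into trajectories that are exponentially unlikely in the dataset. Jia et al. (2025) showed that this does no harm: coverage of individual steps suffices, at a cost polynomial in the horizon.

Their proof sorts states and transitions into good and bad ones through four successive claims, and then integrates a tail bound. Yuan et al. (2025) replaced this part by a much shorter second-moment argument. Both proofs analyze the particular error function $\widehat r-r^\star$ and build auxiliary objects from it. We show that this analysis can be skipped. The new policy's trajectory can be expressed through well-covered trajectories before any reward function is mentioned.

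### 1.1 Our Results

1. We give a self-contained proof of the main theorem of Jia et al. (2025, Theorem 1). The entire proof is in Section 3.3.
2. The proof gives a stronger conclusion (Theorem 1). The learned model predicts the total reward of a target trajectory *exactly*, except with probability of order $1/n$.

Section 4 records two by-products that the main proof does not need. One is the Change of Trajectory Measure Lemma of Jia et al., with $H^2$ in place of $H^3$. The other is the optimal constant in the inequality of Yuan et al.

### 1.2 Notation

We write $[H]=\{1,\dots,H\}$, and $a\lesssim b$ means that $a\le cb$ for a universal constant $c$. Trajectories and their pieces are lists of state-action pairs, and juxtaposition denotes concatenation. For a trajectory $t$, the lists of pairs before and after step $h$ are $t_{<h}$ and $t_{>h}$.

## 2 Background

We recall the model (Section 2.1), the estimator (Section 2.2) and the coverage condition (Section 2.3) of Jia et al. (2025).

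### 2.1 Markov Decision Processes

The MDP has horizon $H$, a layered state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$, an action space $\mathcal A$, a transition kernel $P$, a fixed initial state $s_1$ and a deterministic reward $r^\star$. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ and a function $f:\mathcal S\times\mathcal A\to\mathbb R$, put
$$f(\tau)=\sum_{h=1}^H f(s_h,a_h).$$

A Markov policy $\pi$ induces a law $\mathbb P_\pi$ on trajectories, with expectation $\mathbb E_\pi$. Let $d^\pi(s)$, $d^\pi(s,a)$ and $d^\pi(t)$ be the probabilities of visiting $s$, of visiting $(s,a)$, and of producing the whole trajectory $t$. Let $J_f(\pi)=\mathbb E_\pi[f(\tau)]$ and $J=J_{r^\star}$.

Like Jia et al., we use discrete notation. On standard Borel spaces the same proofs apply, with regular conditional distributions and with inequalities between probabilities read as inequalities between measures.

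### 2.2 Outcome Supervision

The dataset $\mathcal D_O$ consists of $n$ independent trajectories of a Markov policy $\mu$ (called $\pi_{\mathrm{off}}$ by Jia et al.). Each is labeled by its total reward $R=r^\star(\tau)$. Given a finite class $\mathcal R$ of reward functions, the learner picks any
$$\widehat r\in\operatorname*{arg\,min}_{r\in\mathcal R}\sum_{(\tau,R)\in\mathcal D_O}\bigl(r(\tau)-R\bigr)^2.\tag{1}$$
As in Jia et al. (2025, Appendix A.2), total rewards are normalized so that $r(\tau)\in[0,1]$ for every $r\in\mathcal R$.

### 2.3 State-Action Coverage and Covered Trajectories

The state-action concentrability $C_{\mathsf{sa}}(\pi,\mu)$ is the least $C$ such that
$$d^\pi(s,a)\le C\,d^\mu(s,a)\qquad\text{for all }s,a.\tag{2}$$
Summing over actions gives $d^\pi(s)\le C\,d^\mu(s)$. We consider only policies for which $C$ is finite, since our bounds are otherwise trivial. In particular, $\mu$ can reach every state that $\pi$ can reach.

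We call a random trajectory $\xi$ **$C$-covered** if
$$\mathbb P(\xi=t)\le C\,d^\mu(t)\qquad\text{for every trajectory }t.$$
The difficulty is that (2) does not make $\tau\sim\pi$ itself $C$-covered. With one state per layer, two actions, a uniform $\mu$ and a deterministic $\pi$, condition (2) holds with $C=2$, but $\tau$ is only $2^H$-covered.

## 3 Outcome Supervision under State-Action Coverage

### 3.1 Guarantees for the Learned Reward Model

For $\delta\in(0,1)$, let $\varepsilon_n=\log(|\mathcal R|/\delta)/n$.

**Theorem 1.** *Suppose that $r^\star\in\mathcal R$. With probability at least $1-\delta$, the following holds for all policies $\pi$ simultaneously, with $C=C_{\mathsf{sa}}(\pi,\mu)$:*
$$\bigl|J_{\widehat r}(\pi)-J(\pi)\bigr|\;\le\;\mathbb P_\pi\bigl(\widehat r(\tau)\ne r^\star(\tau)\bigr)\;\le\;\min\{1,\;2HC\varepsilon_n\}.\tag{3}$$

Since $\min\{1,x\}\le\sqrt x$, Theorem 1 gives, for every $n$,
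$$\bigl|J_{\widehat r}(\pi)-J(\pi)\bigr|\le\sqrt{2H}\cdot\sqrt{\frac{C_{\mathsf{sa}}(\pi,\mu)\log(|\mathcal R|/\delta)}{n}}.\tag{4}$$
The main theorem of Jia et al. is (4) with $O(H^{3/2})$ in place of $\sqrt{2H}$.

The normalization of $\mathcal R$ enters only in the first inequality of (3). If one assumes merely that per-step rewards lie in $[0,1]$, that inequality loses a factor of $H$, and the $H^{3/2}$ bound still follows.

The outcome-to-process reduction of Jia et al. inherits the improvement. Given $2n$ trajectories, it computes $\widehat r$ from the first $n$, labels every step of the others by $\widehat r$, and passes them to a process-supervised algorithm.

**Corollary 2.** *Let $r^\star\in\mathcal R$, and let $\Pi$ contain an optimal policy $\pi^\star$. Suppose that, with probability at least $1-\delta$, the process-supervised algorithm returns a policy $\widehat\pi\in\Pi$ that is $\varepsilon_{\mathsf{alg}}$-optimal for the reward it is given. Then, with probability at least $1-2\delta$,*
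$$J(\pi^\star)-J(\widehat\pi)\le\varepsilon_{\mathsf{alg}}+2\min\Bigl\{1,\;2H\varepsilon_n\sup_{\pi\in\Pi}C_{\mathsf{sa}}(\pi,\mu)\Bigr\}.$$

We prove Theorem 1 in Section 3.3 and Corollary 2 in Appendix A.

### 3.2 The Splicing Lemma

Although a trajectory of $\pi$ need not be $C$-covered, it is a short signed sum of trajectories that are.

**Lemma 3 (Splicing Lemma).** *Let $C=C_{\mathsf{sa}}(\pi,\mu)$. A trajectory $\tau\sim\pi$ can be coupled with $C$-covered trajectories $\sigma_1,\dots,\sigma_H$ and $\rho_2,\dots,\rho_H$ so that, for every $f:\mathcal S\times\mathcal A\to\mathbb R$,*
$$f(\tau)=\sum_{h=1}^H f(\sigma_h)-\sum_{h=2}^H f(\rho_h).\tag{5}$$

For example, let $H=3$ and write $\tau=z_1z_2z_3$, where $z_h=(s_h,a_h)$. Take trajectories $\alpha_2\beta_2$ and $\alpha_3\beta_3$ of $\mu$ that cross $\tau$ at $s_2$ and $s_3$. Cutting at the crossings and reconnecting turns the three trajectories on the left into the three on the right:
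$$
\begin{array}{c} z_1\,z_2\,z_3\\ \alpha_2\,\beta_2\\ \alpha_3\,\beta_3\end{array}
\qquad\longrightarrow\qquad
\begin{array}{c} z_1\,\beta_2\\ \alpha_2\,z_2\,\beta_3\\ \alpha_3\,z_3\end{array}
$$
Both sides use the same pieces. Each trajectory on the right takes just one step from $\pi$, so it pays the factor $C$ just once.

### 3.3 Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Draw $\tau=(s_1,a_1,\dots,s_H,a_H)$ from $\pi$. Given $\tau$, independently for $h=2,\dots,H$, draw $\rho_h$ from $\mu$ conditioned on visiting $s_h$. Write $\rho_h=\alpha_h\beta_h$, where $\alpha_h$ consists of the first $h-1$ pairs and $\beta_h$ starts at $s_h$. Let $\alpha_1$ and $\beta_{H+1}$ be empty, and set
$$\sigma_h=\alpha_h\,(s_h,a_h)\,\beta_{h+1},\qquad h\in[H].$$

*Step I: The pieces cancel.* For $2\le h\le H$, each of $\alpha_h$ and $\beta_h$ is used once among the $\sigma$'s and once among the $\rho$'s. What remains of the $\sigma$'s is the $H$ pairs of $\tau$. This proves (5).

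*Step II: Only one factor of the law changes.* Fix a trajectory $t=(x_1,b_1,\dots,x_H,b_H)$. By construction,
$$
\begin{aligned}
\mathbb P(\rho_h=t)&=d^\pi(x_h)\cdot\mathbb P_\mu(t\mid x_h),\\
\mathbb P(\sigma_h=t)&=d^\pi(x_h,b_h)\cdot\mathbb P_\mu(t_{<h}\mid x_h)\,P(x_{h+1}\mid x_h,b_h)\,\mathbb P_\mu(t_{>h}\mid x_{h+1}).
\end{aligned}
$$
The last two factors are absent when $h=H$, and a probability conditioned on an unreachable state is read as $0$.

If $d^\pi$ is replaced by $d^\mu$, both right-hand sides become $d^\mu(t)$. For the first this is the definition of conditional probability, and for the second it is the Markov property of $\mu$. Since $d^\pi\le C\,d^\mu$ on states and on state-action pairs, both probabilities are at most $C\,d^\mu(t)$. ∎

**Proof of Theorem 1.** The reward $r^\star$ has zero loss in (1), so $\widehat r$ fits all $n$ labels exactly. A fixed $r$ with $\mathbb P_\mu(r(\tau)\neq r^\star(\tau))=p>\varepsilon_n$ does so with probability $(1-p)^n\le e^{-n\varepsilon_n}=\delta/|\mathcal R|$. By a union bound over $\mathcal R$, with probability at least $1-\delta$ the error $f=\widehat r-r^\star$ satisfies
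$$\mathbb P_\mu\bigl(f(\tau)\ne0\bigr)\le\varepsilon_n.$$

Fix such a dataset and any policy $\pi$. Each of the $2H-1$ terms on the right of (5) is nonzero with probability at most $C\varepsilon_n$. By a second union bound,
$$\mathbb P_\pi\bigl(f(\tau)\ne0\bigr)\le(2H-1)\,C\varepsilon_n.$$
Finally, $|f(\tau)|\le1$ gives $|J_{\widehat r}(\pi)-J(\pi)|=|\mathbb E_\pi f(\tau)|\le\mathbb P_\pi(f(\tau)\ne0)$. ∎

## 4 Extension to Moments of the Error

Theorem 1, like the theorem it strengthens, concerns exact labels. With noisy labels, regression controls a moment of $f(\tau)$ instead of the probability that it is nonzero. The coupling in Lemma 3 does not depend on $f$, so it transfers these bounds as well. The proofs for this section are in Appendix B.

### 4.1 Change of Trajectory Measure

**Corollary 4.** *For every $f:\mathcal S\times\mathcal A\to\mathbb R$ and every $p\ge1$,*
$$\mathbb E_\pi|f(\tau)|^p\le(2H-1)^p\,C_{\mathsf{sa}}(\pi,\mu)\,\mathbb E_\mu|f(\tau)|^p.$$

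The Change of Trajectory Measure Lemma of Jia et al. states that $\mathbb E_\pi[f(\tau)^2]\lesssim H^3C_{\mathsf{sa}}(\pi,\mu)\,\mathbb E_\mu[f(\tau)^2]$, together with the bound on $\mathbb E_\pi|f(\tau)|$ that follows by Jensen's inequality. The case $p=2$ gives both, with $H^2$ in place of $H^3$.

### 4.2 The Optimal Constant for Policy Values

Yuan et al. (2025, Lemma 1) proved that
$$J_f(\pi)^2\le\Bigl(1+\sum_{h=1}^H\chi^2_h\Bigr)\,\mathbb E_\mu[f(\tau)^2],\tag{6}$$
where $\chi_h^2$ is the $\chi^2$-divergence of the law of $(s_h,a_h)$ under $\pi$ from its law under $\mu$. The constant is at most $HC_{\mathsf{sa}}(\pi,\mu)$. For policy values, this saves a factor of order $H$ over Corollary 4 with $p=2$. Averaging (5) before estimating recovers that factor and identifies the best constant.

Let $w(s,a)=d^\pi(s,a)/d^\mu(s,a)$ and $w(s)=d^\pi(s)/d^\mu(s)$, with $0/0=0$, and define
$$W(\tau)=\sum_{h=1}^Hw(s_h,a_h)-\sum_{h=2}^Hw(s_h).$$
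Let $\bar\chi_h^2\ge0$ be the analogue of $\chi_h^2$ for the state $s_h$ alone.

**Proposition 5.** *For every bounded $f$, we have $J_f(\pi)=\mathbb E_\mu[W(\tau)f(\tau)]$. Moreover, the smallest $K$ such that $J_f(\pi)^2\le K\,\mathbb E_\mu[f(\tau)^2]$ for all bounded $f$ is*
$$K=\mathbb E_\mu[W(\tau)^2]=1+\sum_{h=1}^H\bigl(\chi_h^2-\bar\chi_h^2\bigr).$$

The usual trajectory importance weight is $\prod_{h=1}^H w(s_h,a_h)\big/\prod_{h=2}^H w(s_h)$. Proposition 5 says that, for additive returns, its products may be replaced by sums and its quotient by a difference.

## 5 Related Work

**Earlier proofs.** The theorem is due to Jia et al. (2025), as is the insight that it rests on the independence of past and future given the current state. The closest later work is Yuan et al. (2025), whose inequality (6) is also the tool used by Ren and Xie (2026).

The proof of (6) constructs an auxiliary function $\bar f$ on states and rewrites the return through the residuals $f(s_h,a_h)-\bar f(s_h)+\bar f(s_{h+1})$. It then changes measure in each residual by a $\chi^2$ inequality and recombines their second moments into that of the return. Splicing needs no auxiliary function and no recombination, because every term of (5) is already the error on a complete trajectory, which is the quantity the data control. Our first union bound could also be combined with (6), but this gives a square-root bound like (4) rather than (3).

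**RL with trajectory feedback.** Online learning from total rewards was studied by Efroni et al. (2021) and, with general function approximation, by Chen et al. (2025). The latter collect data by switching from one policy to another during an episode. Lancewicki and Mansour (2025, Corollary 1) express the performance difference lemma (Kakade and Langford, 2002) through the expected total return conditioned on visiting a state-action pair. Their identity is the expectation of (5), so Lemma 3 can be viewed as a pathwise version of it. The pathwise form is what yields exact prediction and Corollary 4.

**Noisy outcomes.** Ren and Xie (2026) prove upper and lower bounds of order $n^{-1/2}$ for policy learning from noisy outcome labels. The $1/n$ rate here relies on the exact labels in the model of Jia et al.

**Off-policy evaluation.** The ratios $w$ are those of marginalized importance sampling (Liu et al., 2018; Xie et al., 2019), where they multiply observed per-step rewards. The signed weight $W$ multiplies only the total reward.

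**Occam's razor and self-correction.** Our first union bound is the classical argument for consistent hypotheses (Blumer et al., 1987). The second follows the pattern of self-correction for linear functions (Blum et al., 1993): write an input as a combination of dependent random inputs, each of which separately has a good distribution.

## 6 Conclusion

Under state-action coverage, a target trajectory is a signed sum of $2H-1$ covered trajectories. An additive reward model that is correct on all of them is correct on the target, and the main theorem of Jia et al. (2025) follows with a faster rate. We do not claim that the factor $H$ in (3) is optimal, and we leave the sharp horizon dependence for exact labels to future work.

## Appendix A: Remaining Proof for Section 3

**Proof of Corollary 2.** With probability at least $1-2\delta$, both (3) and the algorithm's guarantee hold. Write
$$J(\pi^\star)-J(\widehat\pi)=\bigl[J(\pi^\star)-J_{\widehat r}(\pi^\star)\bigr]+\bigl[J_{\widehat r}(\pi^\star)-J_{\widehat r}(\widehat\pi)\bigr]+\bigl[J_{\widehat r}(\widehat\pi)-J(\widehat\pi)\bigr].$$
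The middle term is at most $\varepsilon_{\mathsf{alg}}$. The other two are bounded by (3), which holds for all policies at once and therefore applies to the data-dependent $\widehat\pi$. ∎

## Appendix B: Proofs for Section 4

**Proof of Corollary 4.** Let $C=C_{\mathsf{sa}}(\pi,\mu)$. If $\xi$ is $C$-covered, then $\mathbb E|f(\xi)|^p\le C\,\mathbb E_\mu|f(\tau)|^p$. Apply the triangle inequality in $L^p$ to the $2H-1$ terms of (5). ∎

**Proof of Proposition 5.** Step II of the proof of Lemma 3 shows that
$$\mathbb P(\sigma_h=t)=w(x_h,b_h)\,d^\mu(t)\qquad\text{and}\qquad\mathbb P(\rho_h=t)=w(x_h)\,d^\mu(t).$$
Taking expectations in (5) therefore gives $J_f(\pi)=\mathbb E_\mu[W(\tau)f(\tau)]$.

By Cauchy–Schwarz, $K\le\mathbb E_\mu[W(\tau)^2]$. Equality is attained by the bounded function $f(s,a)=w(s,a)-w(s)\mathbf 1\{s\ne s_1\}$, for which $f(\tau)=W(\tau)$.

It remains to compute this second moment. Since $w(s_1)=1$, we have $W(\tau)=1+\sum_{h=1}^HD_h$, where $D_h=w(s_h,a_h)-w(s_h)$. Under $\mu$,
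$$\mathbb E_\mu\bigl[w(s_h,a_h)\mid s_1,a_1,\dots,s_h\bigr]=\sum_a\frac{d^\pi(s_h,a)}{d^\mu(s_h)}=w(s_h).$$
Hence the $D_h$ are martingale differences, so they are orthogonal to one another and to constants. The same identity gives
$$\mathbb E_\mu[D_h^2]=\mathbb E_\mu[w(s_h,a_h)^2]-\mathbb E_\mu[w(s_h)^2]=\chi_h^2-\bar\chi_h^2.$$
Summing over $h$ completes the proof. ∎
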